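# A PATHWISE PROOF OF TARŁOWSKI'S CONVERGENCE THEOREMS FOR NON-AUTONOMOUS STOCHASTIC SEARCH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tarłowski proved that a search $X_{t+1}=T_t(X_t,Y_t)$, driven by independent noise, approaches the global minimizers of a continuous function $f$ on a compact metric space under the following conditions. No step increases $f$ in the mean, and infinitely many blocks of steps of a fixed length come from a compact family of almost surely continuous methods whose blocks strictly decrease $f$ in the mean outside the minimizers. For monotone searches, compactness is needed only on sublevel sets. We give one short proof of both results. It follows the cluster points of a single sample path and needs neither a dynamical system on measures nor the continuity of transition operators.

*Key words and phrases.* Stochastic optimization, global optimization, invariance principle, Borel–Cantelli lemma.

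## 1. Introduction

Many randomized methods for minimizing a function $f\colon A\to\mathbb R$ are recursions $X_{t+1}=T_t(X_t,Y_t)$, in which both the rule $T_t$ and the law of the noise $Y_t$ may change with time. Ombach [**7**], Radwański [**10**], Ombach and Tarłowski [**8**] and Tarłowski [**12**] studied their convergence under assumptions of the type

$$\int f(T(x,y))\,\nu(dy)<f(x)\quad\text{whenever $x$ is not a minimizer.}\tag{1.1}$$

In [**11**], Tarłowski showed that, under suitable compactness and continuity assumptions, the strict inequality is needed only over blocks of $s+1$ steps, provided that no single step increases $f$ in the mean. The present paper gives a simpler proof of the two main theorems of [**11**], with no additional hypotheses.

The original argument takes place in the compact space of probability measures on $A$. It imports the joint continuity of the Foias operator from [**8**] and a Lyapunov theorem for non-autonomous systems from [**12**]. It then encodes the blocks by a shift on a sequence space, so that this theorem applies, and finally returns from measures to random variables. The dynamical approach was continued in [**13**]. We have not consulted the text of that paper, and our comparison is with [**11**].

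None of these steps is needed here. We observe that a cluster point of a sample path, moved by a limit of the methods with a typical value of the noise, is again a cluster point. If $f(X_t)$ converges, then $f$ has the same value at all cluster points. A limiting block of steps started at such a point therefore makes no progress, and so the point is a minimizer.

The ingredients are classical. The pattern is that of LaSalle's invariance principle, see [**6**]. Its combination with supermartingale convergence goes back to Kushner [**5**]. Lemma 1 below is an instance of Lévy's conditional Borel–Cantelli lemma, see [**3**], and we prove it by the usual first entrance argument. Limit points of sample paths also appear in Glasmachers' analysis of the $(1+1)$ evolution strategy [**4**]. A related multi-step criterion is due to Qin, Cao and Anderson [**9**, Theorem 1]. It assumes a continuous, time-independent lower bound for the expected decrease, whereas our argument neither assumes nor constructs such a bound. Our contribution is the short route from these classical ideas to the theorems of [**11**].

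Section 2 states the theorems. Section 3 contains the lemma on cluster points and Section 4 the invariance argument. Both theorems are deduced in Section 5.

## 2. The algorithm and the convergence theorems

Throughout, $(A,d)$ and $B$ are separable metric spaces, and $f\colon A\to\mathbb R$ is continuous with minimum value $0$. Put

$$A^\star=\{x\in A\colon f(x)=0\},\qquad A_\delta=\{x\in A\colon f(x)\le\delta\}.$$

The algorithm is the sequence

$$X_{t+1}=T_t(X_t,Y_t),\qquad t=0,1,\dots,\tag{2.1}$$

where the maps $T_t\colon A\times B\to A$ are Borel, $X_0$ is a random element of $A$, the $Y_t$ are random elements of $B$, and $X_0,Y_0,Y_1,\dots$ are independent. We write $\nu_t$ for the law of $Y_t$ and set $u_t=(T_t,\nu_t)$.

Give the set $\mathcal T$ of Borel maps $A\times B\to A$ the topology of uniform convergence, and the set $\mathcal N$ of Borel probability measures on $B$ the weak topology. Both are metrizable (for $\mathcal N$, see [**2**]). Fix sets $U_0\subset U\subset\mathcal T\times\mathcal N$ and an integer $s\ge0$. The set of restrictions

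$$U_0(\delta)=\{(T|_{A_\delta\times B},\nu)\colon (T,\nu)\in U_0\}$$

is topologized in the same way. We consider the following conditions.

**(A)** If $(T,\nu)\in U_0$ and $x\in A$, then $T$ is continuous at the point $(x,y)$ for $\nu$-almost every $y$.

**(B)** If $(T,\nu)\in U$ and $x\in A$, then $\int_B f(T(x,y))\,\nu(dy)\le f(x)$.

**(B′)** If $(T,\nu)\in U$, $x\in A$ and $y\in B$, then $f(T(x,y))\le f(x)$.

**(C)** If $(S_0,\lambda_0),\dots,(S_s,\lambda_s)\in U_0$ and $x_0\in A\setminus A^\star$, then

$$\int_B\cdots\int_B f(x_{s+1})\,\lambda_s(dy_s)\cdots\lambda_0(dy_0)<f(x_0),\quad\text{where } x_{i+1}=S_i(x_i,y_i).\tag{2.2}$$

**(D)** Every $u_t$ lies in $U$, and $u_t,\dots,u_{t+s}\in U_0$ for infinitely many $t$.

**Theorem 1.** *Let $A$ and $U_0$ be compact, and let* **(A)**, **(B)**, **(C)**, **(D)** *hold. Then $Ef(X_t)\searrow0$, and $d(X_t,A^\star)\to0$ almost surely. In particular, $P(d(X_t,A^\star)<\varepsilon)\to1$ for every $\varepsilon>0$.*

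**Theorem 2.** *Let $A_\delta$ and $U_0(\delta)$ be compact for every $\delta>0$, and let* **(A)**, **(B′)**, **(C)**, **(D)** *hold. Then, almost surely, $f(X_t)\searrow0$ and $d(X_t,A^\star)\to0$.*

**Remark 1.** These are Theorems 1 and 2 of [**11**], except that the first is stated there with convergence in probability in place of almost sure convergence. By Tonelli's theorem, the integral in (2.2) equals the integral against the product measure used there. The formula for $U(\delta)$ printed in [**11**] omits the dependence on $U$. We use the set of restrictions, which is the meaning required by the surrounding text and the proof.

## 3. Some facts about cluster points of random sequences

We use three textbook results, see [**1, 2, 3**].

- *Portmanteau inequality.* If $\mu_n\to\mu$ weakly and $W$ is open, then $\liminf\mu_n(W)\ge\mu(W)$.
- *First Borel–Cantelli lemma.* If $\sum P(G_n)<\infty$, then almost surely only finitely many of the events $G_n$ occur.
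- *Doob's theorem.* A nonnegative supermartingale has a finite limit almost surely.

The last one is used only for Theorem 1, and Remark 2 shows how to avoid it.

A *cluster point* of a sequence is the limit of a subsequence. For $\lambda\in\mathcal N$, the set $\operatorname{supp}\lambda$ consists of the points all of whose open neighbourhoods have positive measure. It has full measure, because its complement is a union of null sets from a countable base of $B$.

**Lemma 1.** *Let $X_t$ be given by (2.1), and let $t_0<t_1<\cdots$ be deterministic times with $\nu_{t_n}\to\lambda$ weakly. Then the following holds with probability one: for every cluster point $x$ of $(X_{t_n})$ and every $y\in\operatorname{supp}\lambda$, the pair $(x,y)$ is a cluster point of $(X_{t_n},Y_{t_n})$.*

*Proof.* Fix countable bases of $A$ and $B$. Take basic open sets $V\subset A$ and $W\subset B$ with $\lambda(W)>0$, and an integer $m\ge0$. For $n\ge m$ let

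$$G_n=\{X_{t_n}\in V\}\cap\{(X_{t_k},Y_{t_k})\notin V\times W\text{ for all } m\le k<n\}.$$

This event is determined by $X_0,Y_0,\dots,Y_{t_n-1}$, so it is independent of $Y_{t_n}$. The event $G_n\cap\{Y_{t_n}\in W\}$ says that the first visit to $V\times W$ from index $m$ on occurs at index $n$. These events are disjoint, hence

$$\sum_{n\ge m}P(G_n)\,\nu_{t_n}(W)\le1 .$$

Since $\liminf\nu_{t_n}(W)\ge\lambda(W)>0$, we get $\sum P(G_n)<\infty$. Thus, outside one null set, for each of the countably many triples $(V,W,m)$ only finitely many $G_n$ occur.

Suppose that the assertion fails at some outcome, for some $x$ and $y$. Then there are basic sets $V\ni x$, $W\ni y$ and an index $m$ such that $(X_{t_n},Y_{t_n})\notin V\times W$ for all $n\ge m$. Here $\lambda(W)>0$, and $G_n$ occurs for each of the infinitely many $n\ge m$ with $X_{t_n}\in V$. So the outcome belongs to the null set. □

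## 4. An invariance principle for sample paths

The next result is the common part of Theorems 1 and 2. It uses neither **(B)** nor **(B′)**.

**Theorem 3.** *Let $A_\delta$ and $U_0(\delta)$ be compact for every $\delta>0$, and let* **(A)**, **(C)**, **(D)** *hold. Then, with probability one, if $f(X_t)$ has a finite limit, this limit is $0$.*

*Proof.* By countable additivity, it suffices to fix an integer $\delta\ge1$ and to treat limits smaller than $\delta$. By **(D)** and the compactness of $U_0(\delta)^{s+1}$, there are deterministic times $t_0<t_1<\cdots$ and pairs $(S_i,\lambda_i)\in U_0$ such that, for $i=0,\dots,s$,

$$T_{t_n+i}\to S_i\ \text{ uniformly on }A_\delta\times B,\qquad \nu_{t_n+i}\to\lambda_i\ \text{ weakly}.$$

Almost every outcome satisfies the conclusion of Lemma 1 for each of the $s+1$ sequences of times $(t_n+i)_n$. Fix such an outcome and suppose that $f(X_t)\to c<\delta$. Then $X_t\in A_\delta$ for all large $t$.

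For $i=0,\dots,s+1$, let $L_i$ be the set of cluster points of $(X_{t_n+i})_n$. The set $L_0$ is nonempty because $A_\delta$ is compact, and $f=c$ on every $L_i$ because $f$ is continuous. We claim that, for $i\le s$,

$$x\in L_i\quad\Longrightarrow\quad S_i(x,y)\in L_{i+1}\ \text{ for $\lambda_i$-almost every }y.\tag{4.1}$$

Let $x\in L_i$. By **(A)**, it is enough to consider $y\in\operatorname{supp}\lambda_i$ such that $S_i$ is continuous at $(x,y)$. Lemma 1 gives a subsequence of the times $t=t_n+i$ along which $(X_t,Y_t)\to(x,y)$. For large $t$ in this subsequence,

$$d\big(X_{t+1},S_i(x,y)\big)\le\sup_{A_\delta\times B}d(T_t,S_i)+d\big(S_i(X_t,Y_t),S_i(x,y)\big).$$

Both terms on the right tend to $0$, which proves (4.1).

Now take $x_0\in L_0$ and put $x_{i+1}=S_i(x_i,y_i)$. By (4.1), $x_1\in L_1$ for $\lambda_0$-almost every $y_0$. For each such $y_0$ we have $x_2\in L_2$ for $\lambda_1$-almost every $y_1$, and so on, up to $x_{s+1}\in L_{s+1}$. Hence the iterated integral in (2.2) equals $c$, which is also $f(x_0)$. Condition **(C)** forces $x_0\in A^\star$, that is, $c=0$. □

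## 5. Proofs of the convergence theorems

Under the assumptions of either theorem, for every $\varepsilon>0$ there is $\eta>0$ such that

$$f(x)<\eta\quad\Longrightarrow\quad d(x,A^\star)<\varepsilon.\tag{5.1}$$

Indeed, $f>1$ outside $A_1$, and $f$ is continuous and positive on the compact set $\{x\in A_1\colon d(x,A^\star)\ge\varepsilon\}$.

*Proof of Theorem 1.* Each $A_\delta$ is closed in $A$, and each $U_0(\delta)$ is a continuous image of $U_0$, so these sets are compact. The function $f$ is bounded, and independence together with **(B)** gives

$$E\big(f(X_{t+1})\mid X_0,Y_0,\dots,Y_{t-1}\big)=\int_B f(T_t(X_t,y))\,\nu_t(dy)\le f(X_t).$$

Thus $f(X_t)$ is a nonnegative supermartingale. Almost surely it has a finite limit, which is $0$ by Theorem 3. The means $Ef(X_t)$ are nonincreasing and tend to $0$ by bounded convergence. By (5.1), $d(X_t,A^\star)\to0$ almost surely, and hence in probability. □

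*Proof of Theorem 2.* By **(B′)**, the nonnegative sequence $f(X_t)$ is nonincreasing, so it has a finite limit. By Theorem 3 this limit is almost surely $0$, and then (5.1) gives $d(X_t,A^\star)\to0$. □

**Remark 2.** Doob's theorem is not needed for Theorem 1 in its original form. The process $Z_t=\max f-f(X_t)$ is a bounded nonnegative submartingale, so

$$E(Z_r-Z_t)^2\le EZ_r^2-EZ_t^2\qquad\text{for } r>t.$$

Hence $EZ_t^2$ increases to a finite limit, and $f(X_t)$ converges in $L^2$. After thinning the times $t_n$, the sequences $f(X_{t_n+i})$, $0\le i\le s+1$, converge almost surely to this $L^2$ limit. The proof of Theorem 3, with $\delta>\max f$, uses only these sequences, so the limit is $0$. This gives $Ef(X_t)\searrow0$ and, by (5.1), convergence in probability.
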